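# Exact Instance-wise Partial AUC Optimization beyond the Squared Loss: The Power and Limits of Alternation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Partial Area Under the ROC Curve (PAUC) is usually optimized through a pair-wise surrogate risk. For the squared loss, Shao et al. rewrite this risk as an instance-wise min-max-min problem, and then swap two blocks to reach a minimax problem. Existing extensions to general losses are approximate and need more variables as the bias decreases. We study how far this approach extends, and find that the number of alternations is decisive. With four blocks, every real-analytic loss has an exact Lipschitz instance-wise formulation in finitely many variables. For the logistic loss, twelve scalars suffice. With two blocks, the logistic loss has no exact formulation, and bias $\epsilon$ takes $\Theta(\log(1/\epsilon))$ variables. Three blocks are already stronger than two: fifteen scalars handle every polynomial loss, whereas the number needed by a minimax formulation grows linearly with the degree. Finally, using a recent theorem in communication complexity, we show that no fixed number of blocks and variables handles a loss with a kink, such as the hinge or squared hinge, even with asymptotically vanishing bias.

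## 1 Introduction

A PAUC risk compares low-scoring positives with high-scoring negatives, so each of its terms involves two instances. An instance-wise reformulation removes this coupling by introducing a few shared variables. Ying et al. [3] found one for the full AUC with the squared loss. Shao et al. [1] extended it to One-way and Two-way PAUC (OPAUC and TPAUC). Their exact formulation has the pattern min-max-min. They smooth it, regularize it, and exchange its two inner blocks.

These derivations use the expansion of the squared loss into finitely many products of moments. For a loss such as the logistic, the existing remedy is polynomial approximation [4], [2, Remark 4]. It leaves a bias at every fixed number of variables. This raises the following question.

> ***Which losses have an unbiased instance-wise formulation with finitely many variables, and can its inner blocks always be swapped away?***

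Our answers are compared with earlier formulations in Tab. 1.

**Table 1.** Instance-wise formulations. Negative results allow Lipschitz constants polynomial in the inverse bias.

| | Loss | Pattern | Variables | Bias |
|---|---|---|---|---|
| [1], before smoothing | squared | min-max-min | 4 or 5 | 0 |
| [2] | squared | min-max | grows with the sample | 0 |
| [4], [2] | convex | min-max | grows as $\epsilon\to0$ | $\epsilon$ |
| Thm. 1 | any analytic | min-max-min-max | finite | **0** |
| Thm. 1 | logistic | min-max-min-max | **12** | **0** |
| Thm. 2 | any polynomial | min-max-min | **15** | **0** |
| Thm. 3 | $(1-t)^m$ | min-max | at least $(m-1)/2$ | 0 |
| Thm. 3 | logistic | min-max | $\Theta(\log(1/\epsilon))$ | $\epsilon$ |
| Thm. 4 | with a kink | any fixed pattern | unbounded | $\to0$ |

The contributions are as follows.

- We construct exact finite-dimensional formulations for all analytic losses, including those that depend on infinitely many moments.
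- We prove that min-max swapping is not a general principle. A min-max-min family need not have a minimax replacement with any fixed number of variables.
- We show that further alternation cannot reach losses with a kink. This result uses the preprint [13]. The others use only textbook facts.

These results concern representation. Our formulations are not convex-concave, and we claim no convergence rate for gradient methods on them.

## 2 Preliminaries

**Notations.** As in [1], a scoring function $f$ takes values in $[0,1]$. Let $P$ and $Q$ be the laws of its scores on positive and negative instances, either population or empirical. The loss $\ell:[-1,1]\to\mathbb R$ is Lipschitz. For finite signed measures on $[0,1]$, put
$$B(\nu,\nu')=\iint\ell(x-y)\,\nu(dx)\,\nu'(dy).$$
Distances and Lipschitz constants refer to the maximum norm. We write $\|t\|_{\mathbb T}$ for the distance from $t$ to $\mathbb Z$.

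**PAUC risk.** Fix $\alpha,\beta\in(0,1]$. Let $P_\alpha$ have distribution function $\min\{1,P([0,t])/\alpha\}$, and let $Q_\beta$ have survival function $\min\{1,Q((t,1])/\beta\}$. The normalized TPAUC risk is
$$\mathcal R(P,Q)=B(P_\alpha,Q_\beta).$$
OPAUC is the case $\alpha=1$, and AUC is the case $\alpha=\beta=1$. All results hold for every $\alpha,\beta$. Implicit constants may depend on them.

**Definition 1.** An *instance-wise formulation with $k$ blocks* consists of boxes $\Omega_1,\dots,\Omega_k$ and jointly Lipschitz functions $G_\pm:[0,1]\times\prod_r\Omega_r\to\mathbb R$, all independent of $P,Q$. Its value is
$$V(P,Q)=\min_{u_1\in\Omega_1}\max_{u_2\in\Omega_2}\min_{u_3\in\Omega_3}\cdots\ \Big(\mathbb E_{x\sim P}\,G_+(x,u)+\mathbb E_{y\sim Q}\,G_-(y,u)\Big).$$
The alternation may also begin with max. The *constant* $L\ge1$ bounds $|G_\pm|$ and their Lipschitz constants, after the boxes are rescaled to unit cubes. The *bias* is $\sup_{P,Q}|V-\mathcal R|$. The formulation is *exact* if its bias is zero.

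An *asymptotically unbiased family* has a fixed pattern and a fixed number of variables. For each $\kappa\ge2$ it contains a formulation with bias at most $1/\kappa$ and $L\le\kappa^{O(1)}$.

Dividing $G_\pm$ by the class priors turns the objective into one expectation over labeled instances, as in [1]. The unregularized softplus objectives of [1] give an asymptotically unbiased family, and so does any exact formulation. Some bound on regularity is needed, since otherwise a space-filling curve would merge each block into one scalar.

**Rank.** The *rank* of $\ell$ is the supremum of those $r$ for which $(B(\nu_i,\nu'_j))_{i,j\le r}$ is invertible for some finitely supported signed measures of total mass zero.

## 3 Problem Formulation

Earlier reformulations keep a variable for each moment. We instead let the minimizer announce the value of the risk, and let the other blocks check the announcement by reading only two moments. Proofs are in Appendix B.

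### 3.1 From the PAUC to a Checking Game

**Step 1: Selection by Thresholds.** We use the Rockafellar–Uryasev formula [7], with thresholds placed on the scores. For $\sigma,\tau\in[0,1]$, define signed measures by
$$\int g\,dP^\sigma=\mathbb E_P\Big[g(\sigma)+\frac{g(\min\{x,\sigma\})-g(\sigma)}\alpha\Big],$$
$$\int g\,dQ^\tau=\mathbb E_Q\Big[g(\tau)+\frac{g(\max\{y,\tau\})-g(\tau)}\beta\Big].$$

**Lemma 1.** *Let $\mathsf m(\nu)=\int x\,d\nu$ and $C=2\operatorname{Lip}(\ell)/\beta$. Then*
$$\mathcal R=\min_{\sigma,\tau}\Big\{B(P^\sigma,Q^\tau)+C\max_{\sigma',\tau'}\big[\mathsf m(P^{\sigma'})-\mathsf m(P^\sigma)+\mathsf m(Q^\tau)-\mathsf m(Q^{\tau'})\big]\Big\}.$$
*If $\ell$ is $C^2$, convex and nonincreasing, the second term can be omitted.*

**Step 2: Diagonalization.** An *expansion* of $\ell$ is an identity
$$\ell(x-y)=\sum_{j\ge1}w_j\,\phi_j(x)\psi_j(y),\qquad \sum_jj^4|w_j|<\infty,$$
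where $\phi_j,\psi_j$ are 1-Lipschitz and bounded by 1. Put $\Lambda=2/\alpha+2/\beta$. For $i\ge1$ and $j=\lceil i/2\rceil$, define
$$z_i=\frac1{\Lambda i^2}\Big(\int\phi_j\,dP^\sigma\pm\int\psi_j\,dQ^\tau\Big),\qquad \lambda_i=\pm\frac{\Lambda^2i^4w_j}4,$$
with the plus sign for odd $i$. Then $|z_i|\le1$, and polarization gives
$$B(P^\sigma,Q^\tau)=F(z):=\sum_{i\ge1}\lambda_iz_i^2.\tag{1}$$
Each moment is instance-wise:
$$z_i=\mathbb E_P\,g_i^+(x,\sigma)+\mathbb E_Q\,g_i^-(y,\tau),\qquad |g_i^\pm|\le i^{-2},\quad\operatorname{Lip}(g_i^\pm)\le i^{-2}.\tag{2}$$
We write $A=1+\sum_i|\lambda_i|$.

**Lemma 2.** *If $\ell$ is real-analytic near $[-1,1]$, it has an expansion with $|\lambda_i|\le C_0\varrho^{-i}$ for some $C_0$ and some $\varrho\in(1,3]$. For the logistic loss $\ell(t)=\log(1+e^{-t})$, one can take $\varrho=3$.*

**Step 3: Checking an Announced Value.** A *checking game with $k\ge2$ rounds* is played on an input $z\in[-1,1]^{\mathbb N}$ known to both players. Min and Max alternate, starting with Min. In round $r$ the player chooses $u_r$ from a fixed bounded set $U_r\subset\mathbb R^{d_r}$, where $d_r=0$ is allowed. In round 1, Min also announces $s\in[-A,A]$. In round $k$, the player also names two indices $i,j\ge1$. The transcript is
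$$\omega=(s,u_1,\dots,u_k,1/i,1/j,z_i,z_j).$$

The game specifies a winning set $W$ for Min. It is independent of $z$ and consists of tuples $(s,u_1,\dots,u_k,1/i,1/j,t,t')$ with legal moves and $t,t'\in[-1,1]$. The game has *margin* $\mu\in(0,1]$ if, for every $z$:

- **(C)** Min can announce $s=F(z)$ and force $\omega\in W$.
- **(S)** After any first move with $s<F(z)$, Max can force $\operatorname{dist}(\omega,W)\ge\mu\,(F(z)-s)$.

**Lemma 3.** *A $k$-round game with margin $\mu$ gives an exact formulation with $k+1$ blocks, beginning with min, and $11+\sum_rd_r$ variables. Two variables can be dropped if $\ell$ is $C^2$, convex and nonincreasing. The constant is polynomial in $A$, $1/\mu$, $\operatorname{Lip}(\ell)$ and the diameters of the $U_r$.*

### 3.2 Four Blocks

**Step 4: Permutation Certificates.** Suppose Min understates $F$ by about $\varrho^{-n}$. Then $n$ moments matter, and listing them accurately takes on the order of $n^2$ bits. At this resolution, a fixed number of variables carries only $O(n)$ bits.

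Max avoids listing the moments. The error is visible in one window of digits of the sum (1), that is, in a sum of $n$ residues modulo some $p=O(n)$. Max names a shift that turns these residues into a permutation of $1,\dots,n$. The shift determines their sum and can be drawn from a list of size $2^{O(n)}$. If it does not produce a permutation, Min exposes this by reading two residues.

**Theorem 1.** *Every loss that is real-analytic near $[-1,1]$ has an exact min-max-min-max formulation. For the logistic loss, the blocks can have $3,3,4$ and $2$ variables.*

**Remark 1.** Extending $G_\pm$ and mollifying at width $1/\kappa$ gives a $C^\infty$ formulation with the same variables, bias $O(1/\kappa)$ and $O(\kappa)$-Lipschitz gradients. This is the trade-off that softplus gives in [1] for the squared loss.

### 3.3 Three Blocks

**Step 5: Certifying All Windows at Once.** To save a block, Min must certify every window of digits in advance. For a finite expansion this can be done with the inner-product certificates of [8, 9, 10].

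**Theorem 2.**

*(a) Every loss with a finite expansion, in particular every polynomial, has an exact min-max-min formulation with 15 variables.*

*(b) The convex decreasing loss $\ell_*(t)=\sum_{j\ge1}e^{-j^3-jt}$ has an asymptotically unbiased min-max-min family with 13 variables and $L=\kappa^{o(1)}$.*

## 4 Lower Bound Analysis

We first bound what two blocks can do, in either order. No convexity in the auxiliary variables is assumed, and the inner block may have any dimension. Proofs are in Appendix C.

**Theorem 3.** *Let $d$ be the number of outer variables of a two-block formulation.*

*(a) Exactness requires $d\ge\operatorname{rank}(\ell)/2$. An asymptotically unbiased two-block family requires finite rank.*

*(b) For the logistic loss there are $c,\epsilon_0>0$ such that bias at most $\epsilon\le\epsilon_0$ requires*
$$d\,\log(2L/\epsilon)\ge c\log^2(1/\epsilon).$$
*Conversely, $O(\log(1/\epsilon))$ variables in total achieve bias $\epsilon$ with $L=O(1)$.*

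**Corollary 1 (Cost of swapping).** *The loss $(1-t)^m$ has an exact min-max-min formulation with 15 variables, but every exact two-block formulation has at least $(m-1)/2$. The loss $\ell_*$ has an asymptotically unbiased min-max-min family, but no such two-block family.*

We next consider any number of blocks. Say that $\ell$ has a *kink* if there are $t_0\in(-1,1)$, $m\ge1$ and $w>0$ such that:

- $\ell$ is $C^{m-1}$ on $[t_0-w,t_0+w]$;
- its restrictions to $[t_0-w,t_0]$ and $[t_0,t_0+w]$ are $C^{m+1}$;
- $J:=\ell^{(m)}(t_0+)-\ell^{(m)}(t_0-)\ne0$.

Examples are the hinge $[t_0-t]_+$ and its square. (At $t_0=1$ these two losses are polynomials on the score range.)

The class $\mathsf{PH}^{\rm cc}$ [12] consists of the sequences of Boolean functions on $\{0,1\}^n\times\{0,1\}^n$ that have constant-depth AND/OR formulas of size $2^{(\log n)^{O(1)}}$, whose inputs are combinatorial rectangles and their complements. We use the following result of a December 2026 preprint as a black box.

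**Fact 1 ([13]).** *Inner product modulo two is not in $\mathsf{PH}^{\rm cc}$.*

**Theorem 4.** *If a loss with a kink has an asymptotically unbiased family, with any number of blocks, then inner product modulo two is in $\mathsf{PH}^{\rm cc}$. By Fact 1, no such family exists. In particular, there is no exact formulation.*

## 5 Conclusion

Exact instance-wise PAUC formulations extend from the squared loss to every analytic loss, and they do not extend to losses with a kink. The reduction to a minimax problem has a much shorter reach, since it stops at finite rank. For the logistic loss, the least number of blocks in an exact formulation is three or four. We have not determined which.

## Appendix A Related Work

**Instance-wise AUC and PAUC Optimization.** The formulations in [3, 1] use the squared loss. The journal version [2] of [1] removes the smoothing bias by giving each instance a weight. For other losses it proposes Bernstein approximation, the route taken for AUC in [4]. Chen et al. [5] observe that the logistic and hinge losses are not determined by the first two moments and would need different reconstructions. Thm. 1 supplies one for the logistic loss, and Thm. 4 excludes one for the hinge.

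**Dimension Lower Bounds.** Elicitation complexity [6] studies how many parameters are needed to recover a statistic by minimizing an expected loss, so it concerns a single block. Our two-block bound uses a midpoint argument of a kind familiar from convex representability [15].

**Local Certificates for Sums.** Lem. 4 below is the squaring trick of Abboud, Lewi and Williams [10], which descends from [8, 9]. Covering by random shifts is standard; see [11]. Our contribution is the use of such certificates at all scales simultaneously, with a penalty proportional to the error. This makes the formulations both exact and Lipschitz.

## Appendix B Proofs for Section 3

### B.1 Step 1: Proof of Lemma 1

Define
$$e_P(t)=(P^\sigma-P_\alpha)([0,t]),\qquad e_Q(t)=(Q^\tau-Q_\beta)((t,1]).$$
The value $P^\sigma([0,t])$ is $P([0,t])/\alpha$ for $t<\sigma$, and $1$ otherwise. Hence $e_P\ge0$, and $e_P\equiv0$ when $\sigma=\min\{t:P([0,t])\ge\alpha\}$. Likewise $e_Q\ge0$, and $e_Q\equiv0$ when $\tau=\min\{t\in[0,1]:Q((t,1])\le\beta\}$.

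For Lipschitz $g$, integration by parts gives
$$\int g\,d(P^\sigma-P_\alpha)=-\int_0^1 g'e_P,\qquad \int g\,d(Q^\tau-Q_\beta)=\int_0^1 g'e_Q.$$
Taking $g(x)=x$ shows that the maximum in the lemma equals $\int e_P+\int e_Q$.

Put $E=B(P^\sigma,Q^\tau)-\mathcal R$. The total variation of $Q^\tau$ is at most $2/\beta$, so
$$|E|\le|B(P^\sigma-P_\alpha,Q^\tau)|+|B(P_\alpha,Q^\tau-Q_\beta)|\le C\Big(\int e_P+\int e_Q\Big).$$
The expression in braces is therefore at least $\mathcal R$, with equality at the two quantiles.

If $\ell$ is $C^2$, bilinearity gives
$$E=-\iint\ell'(x-y)e_P(x)\,dx\,Q_\beta(dy)-\iint\ell'(x-y)e_Q(y)\,P_\alpha(dx)\,dy+\iint\ell''(x-y)e_P(x)e_Q(y)\,dx\,dy.$$
When $\ell'\le0\le\ell''$, this is nonnegative, and no correction is needed. ∎

### B.2 Step 2: Proof of Lemma 2

Let $\mathcal E_\rho$ be the filled ellipse with foci $0,1$ and semi-minor axis $(\rho-\rho^{-1})/4$. A function holomorphic and bounded by $M$ on $\mathcal E_\rho$ has coefficients at most $2M\rho^{-j}$ in the Chebyshev basis $T_j(2x-1)$ [14, Thm. 8.1].

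For some $\rho>1$, both $\ell(x-y)$ and $\ell'(x-y)$ are holomorphic and bounded for $x\in\mathcal E_\rho$, uniformly in $y\in[0,1]$. Hence
$$\ell(x-y)=\sum_{j\ge0}T_j(2x-1)\,a_j(y),\qquad |a_j|,|a_j'|=O(\rho^{-j}).$$
The function $T_j(2x-1)$ is bounded by 1 and is $2j^2$-Lipschitz. Rescaling and reindexing give an expansion with $|w_j|=O(j^2\rho^{-j})$. Thus $|\lambda_i|=O(\varrho^{-i})$ for every $1<\varrho<\sqrt\rho$.

The logistic loss is holomorphic on $|\operatorname{Im}t|<\pi$. Since $(12-1/12)/4<\pi$, we may take $\rho=12$ and $\varrho=3$. ∎

### B.3 Step 3: Proof of Lemma 3

**The payoff.** Let the player of round $k$ also choose $t,t'\in[-1,1]$. Add a last block in which the opponent chooses $\gamma,\gamma'\in[-1,1]$. Use the payoff
$$\Phi=s+\mu^{-1}\operatorname{dist}\big((s,u,1/i,1/j,t,t'),W\big)+\mu^{-1}\big[\gamma(t-z_i)+\gamma'(t'-z_j)\big].$$
The last block charges the player of round $k$ the amount $\mu^{-1}(|t-z_i|+|t'-z_j|)$. Distance to $W$ is 1-Lipschitz, so $(t,t')=(z_i,z_j)$ is optimal for that player.

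The remaining payoff is $s+\mu^{-1}\operatorname{dist}(\omega,W)$. Its value is at most $F(z)$ by (C). It is at least $F(z)$ by (S) when $s<F(z)$, and trivially when $s\ge F(z)$.

Now add $\sigma,\tau$ to the first block and $\sigma',\tau'$ to the second, and add the correction term of Lem. 1 to $\Phi$. That term involves no other auxiliary variable. By (1) and Lem. 1, the value is $\mathcal R$. Besides the $u_r$, the variables are the eleven scalars
$$s,\ \sigma,\ \tau,\ \sigma',\ \tau',\ 1/i,\ 1/j,\ t,\ t',\ \gamma,\ \gamma'.$$
In the convex nonincreasing case we omit $\sigma',\tau'$.

**Lipschitz continuity.** By (2), the payoff has the form $\mathbb E_PG_++\mathbb E_QG_-$. The only dependence that is not evidently Lipschitz is that of $g_i^\pm$ on $1/i$. For $i<i'$,
$$|g_i^\pm-g_{i'}^\pm|\le2i^{-2}\le4\,|1/i-1/i'|.$$
So $G_\pm$ are $L_0$-Lipschitz, with $L_0$ of the stated size.

**Extension to boxes.** Let $D_r$ be the closure of the range of block $r$. Passing to closures preserves the value, by uniform continuity. Extend $G_\pm$ to enclosing boxes with the same Lipschitz constant, using McShane's formula $G(a)=\inf_b\{G(b)+L_0\|a-b\|\}$. Add $2L_0\operatorname{dist}(\cdot,D_r)$ for every min block, and subtract it for every max block.

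Min can stay in the sets $D_r$ and answer each move of Max as if it were a nearest legal move. The extension then raises the payoff by no more than the penalties subtracted for Max. So the value does not increase. By symmetry it does not decrease. ∎

### B.4 Step 4: Proof of Theorem 1

We construct a three-round game with $d_1=d_3=0$. Take $C_0,\varrho$ from Lem. 2.

**Rounding.** For $h>0$ and $b\in\{0,1\}$, let $\operatorname{rd}_{h,b}(t)$ be the nearest point of $h(\mathbb Z+b/2)$, clipped to $[-1,1]$. Ties are always broken upward. For $|t|\le1$,
$$|\operatorname{rd}_{h,b}(t)^2-t^2|\le h.\tag{3}$$
Call $b$ *stable at $t$* if $\operatorname{rd}_{h,b}$ is constant on $(t-h/4,t+h/4)$. The jump points for the two bits are at least $h/2$ apart, so every $t$ has a stable bit.

Put $K=200\,(A+C_0/(\varrho-1))$. At *level* $n\ge1$, set
$$h_n=\varrho^{-n},\qquad H_n=Kh_n,\qquad p=\lceil9n/2\rceil.$$
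Given $b\in\{0,1\}^n$, let $a_i(t)$ be the integer nearest to $p\lambda_i\operatorname{rd}_{h_n,b_i}(t)^2/H_n$.

The tail satisfies $\sum_{i>n}|\lambda_i|\le C_0h_n/(\varrho-1)$. Together with (3), this gives, for every $z$ and $b$,
$$\Big|\frac1p\sum_{i\le n}a_i(z_i)-\frac{F(z)}{H_n}\Big|\le\frac n{2p}+\frac1{200}<0.12.\tag{4}$$

**Shifts.** Say that $c\in\mathbb Z_p^n$ *fits* $a\in\mathbb Z_p^n$ if $a+c$ is a permutation of $(1,\dots,n)$. In that case
$$\frac1p\sum_ia_i\equiv\theta(c):=\frac1p\Big(\frac{n(n+1)}2-\sum_ic_i\Big)\pmod 1.\tag{5}$$
A uniform $c$ fits a given $a$ with probability $n!/p^n$. Draw $\lceil(p^n/n!)(n\ln p+1)\rceil$ shifts independently. The probability that some $a$ is fitted by none of them is at most $p^ne^{-n\ln p-1}<1$. Fix a list $\mathcal C_n$ of this length that contains a fitting shift for every $a$.

**Moves.** In round 2, Max chooses $(n,b,c)$ with $c\in\mathcal C_n$. We have $p^n/n!\le e^{1/9}(4.5e)^n$ and $9e<25$. So level $n$ has $N_n=O(25^n)$ moves.

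Choose an integer $d$ with $\varrho^d>25$. We embed the moves in $[0,1]^{d-1}\times[0,\infty)$, one level after another along the last coordinate. Level $n$ occupies $\lceil N_nh_n^{d-1}\rceil$ layers of a grid of spacing $h_n$, followed by a gap of $h_n$. The total height is at most $\sum_n(N_nh_n^d+h_n)<\infty$. Thus $U_2\subset\mathbb R^d$ is bounded, and each level-$n$ move is at distance at least $h_n$ from every other move.

In round 3, Min names $i,j$. A tuple belongs to $W$ if $i,j\le n$ and at least one of the following holds:

1. $\|\theta(c)-s/H_n\|_{\mathbb T}\le0.12$.
2. $a_i(t)+c_i\notin\{1,\dots,n\}$ modulo $p$.
3. $i\ne j$ and $a_i(t)+c_i\equiv a_j(t')+c_j\pmod p$.

**Property (C).** Let $s=F(z)$. If $c$ does not fit $(a_i(z_i))_{i\le n}$, Min can choose indices satisfying condition 2 or 3. If it fits, condition 1 holds by (4) and (5).

**Property (S).** Let $\delta=F(z)-s\in(0,2A]$. Then $\delta/H_1\le1/4$. Max takes the least $n$ with $\delta/H_n>1/4$. Since $\varrho\le3$, we also have $\delta/H_n\le3/4$.

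Max chooses each $b_i$ stable at $z_i$, and then a fitting $c$. By (4) and (5),
$$\|\theta(c)-s/H_n\|_{\mathbb T}\ge0.25-0.12=0.13.$$
Let $\omega$ be the transcript after any reply of Min, and let $\omega'\in W$. There are four cases.

- The move of Max differs in $\omega'$. Then $\|\omega-\omega'\|\ge h_n$.
- That move agrees but an index differs. The indices of $\omega'$ are at most $n$, so the distance is at least $1/(n(n+1))$.
- The move and indices agree, and $\omega'$ satisfies condition 1. Then the announced values differ by at least $0.01H_n$.
- The move and indices agree, and $\omega'$ satisfies condition 2 or 3. Neither holds for $\omega$, because $c$ fits. By stability, $|t-z_i|$ or $|t'-z_j|$ is at least $h_n/4$.

Since $\inf_n\varrho^n/(n(n+1))>0$, each distance is at least a fixed positive multiple of $h_n$. Also $\delta\le Kh_n$. Hence the game has positive margin, and Lem. 3 applies.

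For the logistic loss, $\varrho=3$ allows $d=3$. The loss is convex and decreasing, so the four blocks are
$$(s,\sigma,\tau),\qquad u_2\in\mathbb R^3,\qquad(1/i,1/j,t,t'),\qquad(\gamma,\gamma').\qquad∎$$

### B.5 Step 5: Proof of Theorem 2

A *certificate* consists of a residue $S\in\mathbb Z_M$ and relations $E_{ij}\subset\mathbb Z_M^2$ for $i,j\le n$. It *accepts* $a\in\mathbb Z_M^n$ if $(a_i,a_j)\in E_{ij}$ for all $i,j$.

**Lemma 4 (after [10]).** *Let $n\ge2$ and $M=n^{28n^2}$. There is a family of at most $M^2$ certificates such that every $a$ is accepted by one of them, and acceptance implies $\sum_ia_i\equiv S\pmod M$.*

*Proof.* Put $q=n^2$ and $D=14n^2$, so that $M=q^D$. Let $v(a)\in\{0,\dots,q-1\}^D$ be the vector of base-$q$ digits of a residue $a$.

Take one certificate for each $T\in\{0,\dots,n(q-1)\}^D$ and each integer array $(g_{ij})$ with $|g_{ij}|\le Dn^6$ and $\sum_{i,j}g_{ij}=0$. Its residue is $S=\sum_{k=0}^{D-1}T_kq^k$. Its relations are
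$$\langle nv(a_i)-T,\ nv(a_j)-T\rangle=g_{ij}.$$
A given $a$ is accepted with $T=\sum_iv(a_i)$ and the resulting inner products. Conversely, summing the relations gives $\|\sum_i(nv(a_i)-T)\|_2^2=0$. Hence $\sum_iv(a_i)=T$ and $\sum_ia_i\equiv S$.

There are at most $n^{3D}$ choices of $T$ and at most $(42n^8)^{n^2}\le n^D$ arrays. The product is at most $M^2$. ∎

**Proof of (a).** Suppose $\lambda_i=0$ for $i>n$, where $n\ge2$. We construct a two-round game. Take $M$ from Lem. 4 and put $N=M/(8n)$. At level $l\ge0$, set
$$H_l=4AN^{-l},\qquad h_l=4N^{-l}/M.$$
Given $b\in\{0,1\}^n$, let $a_i(t)$ be the integer nearest to $M\lambda_i\operatorname{rd}_{h_l,b_i}(t)^2/H_l$. By (3),
$$\Big|\frac1M\sum_{i\le n}a_i(z_i)-\frac{F(z)}{H_l}\Big|\le\frac{n/2+1}M\le\frac1{8N}.\tag{6}$$

*Moves.* For every level, Min chooses a *symbol*, consisting of a bit vector and a certificate. There are at most $2^nM^2\le(N/4)^3$ symbols. Identify them with distinct points of $\{0,\dots,\lfloor(N-1)/2\rfloor\}^3$. Encode the sequence $(e_l)$ of symbols by
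$$u_1=\sum_{l\ge0}N^{-l}e_l\in[0,N]^3.$$
Sequences that first differ at level $l$ have codes at distance at least $N^{-l}/2$.

Max chooses a level $l$, encoded by $u_2=N^{-l}$, and indices $i,j$. The set $W$ contains all tuples with $\max\{i,j\}>n$. It also contains those for which the level-$l$ symbol satisfies all of the following:

1. $\|S/M-s/H_l\|_{\mathbb T}\le1/(8N)$.
2. $b_i$ is stable at $t$, and $b_j$ is stable at $t'$.
3. $(a_i(t),a_j(t'))\in E_{ij}$ modulo $M$.

*Property (C).* At each level, Min chooses stable bits and a certificate accepting $(a_i(z_i))_i$. Condition 1 follows from (6).

*Property (S).* Let $\delta=F(z)-s>0$, so that $\delta/H_0\le1/2$. Max takes the least $l$ with $\delta/H_l>1/(2N)$. Then $\delta/H_l\le1/2$. If the level-$l$ certificate rejects $(a_i(z_i))_i$, Max names a violated pair. Otherwise Max names $i=j=1$.

Suppose some $\omega'\in W$ is at distance less than $N^{-l}/M=h_l/4$ from the transcript. Then $\omega'$ has the same level, the same level-$l$ symbol and the same indices. It therefore satisfies conditions 1–3.

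If the certificate rejects, condition 2 for $\omega'$ gives $a_i(t)=a_i(z_i)$ and $a_j(t')=a_j(z_j)$. This contradicts condition 3.

If the certificate accepts, (6) gives $\|S/M-s/H_l\|_{\mathbb T}\ge3/(8N)$. By condition 1, the two announced values differ by at least $H_l/(4N)\ge N^{-l}/M$. This is again a contradiction.

Since $\delta\le2AN^{-l}$, the game has margin $1/(2AM)$. Lem. 3 gives an exact min-max-min formulation with $11+3+1=15$ variables. When $A$ and $\operatorname{Lip}(\ell)$ are bounded, its constant is $2^{O(n^2\log n)}$.

**Proof of (b).** Truncating $\ell_*$ after $r$ terms changes the loss, and hence the risk, by $O(e^{-r^3})$. The truncation is convex and decreasing. It has the expansion
$$\phi_j(x)=e^{-jx}/j,\qquad\psi_j(y)=e^{j(y-1)}/j,\qquad w_j=j^2e^{j-j^3}\qquad(j\le r).$$
Both $A$ and the Lipschitz constant of the truncation are bounded independently of $r$. Choose $r=O((\log\kappa)^{1/3})$ so that the bias is at most $1/\kappa$. Part (a), without $\sigma',\tau'$, gives 13 variables and $\log L=O(r^2\log 2r)=o(\log\kappa)$. ∎

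## Appendix C Proofs for Section 4

Both lower bounds use the following identity. For any probability measures $P',Q'$ on $[0,1]$, the definitions give
$$\mathcal R\big(\alpha P'+(1-\alpha)\delta_1,\ \beta Q'+(1-\beta)\delta_0\big)=B(P',Q').\tag{7}$$

### C.1 Proof of Theorem 3

**Lemma 5.** *Let $\nu_i,\nu_i'$, for $i\le r$, have mass zero and total variation at most 1. Suppose $(B(\nu_i,\nu_j'))=\rho I$ with $\rho>0$. Then every two-block formulation with bias at most $\epsilon\in(0,1]$ satisfies*
$$(2L/\epsilon)^d\ge\big(\rho/(13r^2\epsilon)\big)^{r/2}.$$

*Proof.* Consider the order min-max. Choose probability measures $P^0\ge\frac1r\sum_i|\nu_i|$ and $Q^0\ge\frac1r\sum_i|\nu_i'|$. For $v\in[0,1]^r$, substitute
$$P'=P^0+\frac1r\sum_iv_i\nu_i,\qquad Q'=Q^0-\frac1r\sum_iv_i\nu_i'$$
into (7). The risk $R(v)$ is an affine function minus $(\rho/r^2)\|v\|_2^2$.

The value of the formulation is $\min_ug_u(v)$. Each $g_u$ is a maximum of affine functions of $v$, so it is convex. Moreover, $g_u\ge R-\epsilon$ and $|g_u-g_{u'}|\le2L\|u-u'\|$.

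Cover the outer cube by at most $(2L/\epsilon)^d$ cubes of side at most $\epsilon/L$. For each $v$, some center $u$ satisfies $g_u(v)\le R(v)+2\epsilon$. If $v,v'$ share a center and $\bar v$ is their midpoint, then
$$R(\bar v)-\epsilon\le g_u(\bar v)\le\frac{R(v)+R(v')}2+2\epsilon=R(\bar v)-\frac{\rho\|v-v'\|_2^2}{4r^2}+2\epsilon.$$
Thus $\|v-v'\|_2^2\le12r^2\epsilon/\rho$. The points of a grid of spacing $(13r^2\epsilon/\rho)^{1/2}$ therefore need distinct centers, which proves the bound.

For the order max-min, reverse the sign of the perturbation in $Q'$ and apply the argument to $-V$ and $-R$. ∎

**Proof of (a).** For each finite $r\le\operatorname{rank}(\ell)$, a change of basis and a rescaling give the hypothesis of Lem. 5. For an exact formulation, letting $\epsilon\to0$ gives $r\le2d$. For a family with $L\le\kappa^C$, letting $\epsilon=1/\kappa\to0$ gives $r\le2d(C+1)$.

**Proof of (b).** We show that Lem. 5 applies with $\rho=e^{-O(r)}$. Write $\ell(x-y)=\log(e^x+e^y)-x$. For $i\le r$ and $0<h\le1/2$, put
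$$a_i=1+i/r,\qquad\chi_i=\delta_{\log(a_i+h)}-\delta_{\log a_i}.$$
Then
$$\Gamma_{ij}:=B(\chi_i,\chi_j)=-\int_0^h\!\!\int_0^h\frac{ds\,dt}{(a_i+a_j+s+t)^2}=-h^2\Big(\frac1{(a_i+a_j)^2}+O(h)\Big).$$

The Cauchy matrix $Z=(1/(a_i+a_j))$ is positive definite. Cauchy's determinant formula gives
$$(Z^{-1})_{ii}=2a_i\prod_{j\ne i}\Big(\frac{a_i+a_j}{a_i-a_j}\Big)^2\le4\Big(\frac{(4r)^{r-1}}{(i-1)!\,(r-i)!}\Big)^2\le4(8e)^{2r}.$$
Hence $\lambda_{\min}(Z)\ge1/\operatorname{tr}Z^{-1}\ge e^{-O(r)}$. By the Schur product theorem,
$$Z\circ Z\succeq\lambda_{\min}(Z)\,(I\circ Z)\succeq\tfrac14\lambda_{\min}(Z)\,I.$$
Taking $h=e^{-C_1r}$ with $C_1$ large yields $\|\Gamma^{-1}\|_{\rm op}\le e^{O(r)}$.

Set $\nu_i=\chi_i/2$ and $\nu'_j=2\rho\sum_k(\Gamma^{-1})_{kj}\chi_k$. Then $(B(\nu_i,\nu'_j))=\rho I$, and all total variations are at most 1 for some $\rho=e^{-O(r)}$. Lem. 5 gives
$$(2L/\epsilon)^d\ge(e^{-C_2r}/\epsilon)^{r/2}$$
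for an absolute constant $C_2$. The choice $r=\lfloor\log(1/\epsilon)/(2C_2)\rfloor$ proves the lower bound.

For the upper bound, Lems. 1 and 2 give $\mathcal R=\min_{\sigma,\tau}\sum_i\lambda_iz_i^2$ with $|\lambda_i|=O(3^{-i})$. Keep $O(\log(1/\epsilon))$ terms. Each $\lambda_iz_i^2$ is the maximum of $\lambda_i(2\gamma_iz_i-\gamma_i^2)$ over $|\gamma_i|\le1$ if $\lambda_i\ge0$, and the minimum otherwise. These problems separate. The result is a min-max formulation with $L=O(A)$. ∎

### C.2 Proof of Corollary 1

For $\ell(t)=(1-t)^m$ and measures of mass zero,
$$B(\nu,\nu')=\sum_{j=1}^{m-1}\binom mj\int(1-x)^j\,d\nu\int y^{m-j}\,d\nu'.$$
By Vandermonde's determinant, the $m-1$ moments on each side can be prescribed freely. So the rank is $m-1$.

For $\ell_*$, let $\nu\ne0$ be finitely supported with mass zero, and let $\check\nu$ be its image under $x\mapsto1-x$. Then
$$B(\check\nu,\nu)=\sum_{j\ge1}e^{-j^3-j}\Big(\int e^{jy}\,d\nu\Big)^2>0,$$
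again by Vandermonde. This is a positive definite form on an infinite-dimensional space, so the rank is infinite. Thms. 2 and 3(a) now give both claims. ∎

### C.3 Proof of Theorem 4

**Embedding the inner product.** Choose $x_0,y_0\in(0,1)$ with $x_0-y_0=t_0$, and shrink $w$ so that $x_0+w,\ y_0+w<1$. For large $n$ and $i,j\le n$, put
$$h=n^{-3},\qquad x_i=x_0+\frac{iw}{2n},\qquad y_j=y_0+\frac{jw}{2n},$$
$$\nu_i=\sum_{k=0}^m(-1)^{m-k}\binom mk\delta_{x_i+kh},\qquad\nu_j'=\delta_{y_j}-\delta_{y_j+h}.$$

Let $U$ be the sum of $m$ independent uniform variables on $[0,1]$. Since $\ell^{(m-1)}$ is Lipschitz near $t_0$, the integral formula for finite differences gives
$$B(\nu_i,\nu_j')=h^m\,\mathbb E\big[\ell^{(m)}(x_i-y_j+hU)-\ell^{(m)}(x_i-y_j+h(U-1))\big].$$
For $i\ne j$, both arguments lie on the same side of $t_0$. For $i=j$, they lie on opposite sides when $0<U<1$, which has probability $1/m!$, and on the same side when $U>1$. Therefore
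$$B(\nu_i,\nu'_j)=h^m\Big(\frac J{m!}\,\mathbb I_{i=j}+O(h)\Big).$$

For $\xi,\zeta\in\{0,1\}^n$, define probability measures
$$P'_\xi=\frac1{2^mn}\sum_i(|\nu_i|+\xi_i\nu_i),\qquad Q'_\zeta=\frac1{2n}\sum_j(|\nu_j'|+\zeta_j\nu_j').$$
Let $P_\xi,Q_\zeta$ be the corresponding mixtures in (7). By bilinearity,
$$\mathcal R(P_\xi,Q_\zeta)=A_1(\xi)+A_2(\zeta)+\eta\,\big(\langle\xi,\zeta\rangle+O(1/n)\big),\qquad\eta=\frac{Jh^m}{m!\,2^{m+1}n^2},$$
where $A_1,A_2$ are bounded independently of $n$.

**Discretizing the formulation.** Put $\epsilon=|\eta|/20$, and take a member of the family with bias at most $\epsilon$ and $L=n^{O(1)}$. Round every auxiliary variable to a grid of spacing $\epsilon/(2L)$. This changes the payoff, and hence the value, by at most $\epsilon$. The number of variables is fixed, so there are $n^{O(1)}$ grid points $u$.

For each $u$, round
$$\mathbb E_{P_\xi}G_+(x,u)-A_1(\xi)\qquad\text{and}\qquad\mathbb E_{Q_\zeta}G_-(y,u)-A_2(\zeta)$$
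to the nearest multiples of $\epsilon$. Call the results $a_u(\xi)$ and $b_u(\zeta)$. Each takes $n^{O(1)}$ values. Let $\tilde V(\xi,\zeta)$ be the alternating value of $a_u(\xi)+b_u(\zeta)$ over the grid. For large $n$,
$$|\tilde V-\eta\langle\xi,\zeta\rangle|\le3\epsilon+O(|\eta|/n)<|\eta|/2.\tag{8}$$

**Building the formula.** For any threshold $\theta$, the condition $a_u(\xi)+b_u(\zeta)\ge\theta$ is an OR of $n^{O(1)}$ rectangles, one for each value of $a_u$. Replace every min by AND and every max by OR. This gives a constant-depth formula of size $n^{O(1)}$ for the condition $\tilde V\ge\theta$. De Morgan's laws give one for its negation.

By (8), $\langle\xi,\zeta\rangle$ is odd exactly when, for some odd $r\in\{1,\dots,n\}$,
$$\eta r-|\eta|/2\le\tilde V<\eta r+|\eta|/2.$$
This adds two layers and a factor $O(n)$ in size. Hence inner product modulo two lies in $\mathsf{PH}^{\rm cc}$. ∎
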